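# Perfect simulation for hierarchical models with arbitrary exchangeable priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a perfect sampler for the posterior distribution of $n$ latent variables which have an infinitely exchangeable prior and are observed independently through known, bounded likelihoods. The prior is used only by simulating it. No prior density, coupling or mixing bound is required. The expected number of prior simulations is, to within any chosen factor above one, the ratio of the nonparametric maximum likelihood to the marginal likelihood. If the prior marginal has no atoms, no simulation-based sampler which is exact for every prior needs fewer, and allowing total variation error $1/8$ saves at most a factor of four.

For data drawn from the model, the mean of this ratio has a bound which does not depend on the prior. The bound is $\exp\{O(\log^{d+1}n)\}$ for likelihoods on a $d$-dimensional cube which are analytic and satisfy a growth condition. For a bounded scalar signal with normal errors and typical data, the worst case over priors is $\exp\{(\frac14+o(1))\log^2 n/\log\log n\}$, and a prior of local dimension $p$ needs only $n^{\max(1,p/2)+o(1)}$ simulated latent values. This count is nearly linear in $n$ for a continuous, identifiable version of the radiocarbon model of Møller and Nicholls (1999).

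**Keywords:** Bayesian inference; Bernoulli factory; Exact sampling; Exchangeability; Nonparametric maximum likelihood; Radiocarbon calibration; Random effects; Rejection sampling; Simulated sintering.

## 1 Introduction

A perfect sampler meant for routine Bayesian work should apply to a whole class of models. It should need no convergence analysis from the user, and its cost should grow moderately with the amount of data. These aims have been hard to meet together.

Since Propp and Wilson (1996), exact samplers have been built for several latent variable models, especially mixtures (Hobert et al., 1999; Fearnhead, 2005; Berthelsen et al., 2010; Mukhopadhyay and Bhattacharya, 2012). Each depends on the form of the prior. Exact summation over partitions takes exponential time (Kohonen and Corander, 2013). General conversions of Markov chain Monte Carlo (MCMC) into perfect simulation ask for a known minorisation constant (Lee et al., 2014), or for a finite state space and a mixing bound (Göbel et al., 2024).

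The perfect tempering of Møller and Nicholls (1999) asks only for upper bounds on certain Hastings ratios. In their radiocarbon example, the data enter one at a time and each likelihood $\ell_i$ is bounded by its maximum $\ell_i^*$. The resulting envelope $\prod_i\ell_i^*$ is too large by a factor which is exponential in the number of data, and no choice of pseudo-prior removes the exponential loss (Section 3.3). Nevertheless, that example led them to expect that perfect simulation could come close to MCMC in efficiency.

We show that exchangeability alone supplies the right envelope. The bound $\prod_i\ell_i^*$ guards against a prior which puts every latent variable at the peak of its own likelihood. An exchangeable prior cannot do this, because it draws all the latent variables from one distribution $F$. The likelihood of $F$ is at most the nonparametric maximum likelihood $\hat L$ of Kiefer and Wolfowitz (1956), which solves a convex problem not involving the prior. Rejection under a maximised likelihood is standard (Smith and Gelfand, 1992), but here neither $F$ nor its likelihood is available. We use the dual of the convex problem to split the likelihood ratio into $n+1$ factors, each at most one, and we simulate a coin for each factor from a few draws of $F$.

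Section 2 gives the sampler. It needs essentially $\hat L/Z$ prior simulations, where $Z$ is the marginal likelihood. For every data set and every prior with atomless marginal, this is optimal among samplers which know the prior only through simulation. Within that class, perfect simulation costs at most about four times as much as approximate simulation with a guaranteed error.

Section 3 evaluates the cost. For analytic likelihoods with a growth bound, in fixed latent dimension, it is quasi-polynomial on average under every prior. For a bounded signal with normal errors we obtain sharp rates, both in the worst case and for finite-dimensional priors. In the radiocarbon example one perfect sample takes $n^{1+o(1)}$ simulated dates. For comparison, standard pseudo-marginal MCMC for random effects uses of order $n^2$ simulated values in a single update (see Deligiannidis et al., 2018, who reduce this by correlating successive estimates). Section 4.1 extends the quasi-polynomial bound to priors which are only finitely exchangeable.

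The convex duality is due to Lindsay (1983). Our coin is a Bernoulli factory (Keane and O'Brien, 1994), built by the method of nested bounds of Nacu and Peres (2005) and Łatuszyński et al. (2011). The closest earlier use of exchangeability that we know is by Luciano et al. (2025), who permute simulated groups to speed up approximate Bayesian computation. Other sources are credited where they are used.

## 2 Perfect Simulation under Exchangeability

Let $\Theta$ be a standard Borel space and let $n\ge2$. Datum $i$ has likelihood $\ell_i:\Theta\to[0,\infty)$, which we can evaluate, with known supremum $\ell_i^*\in(0,\infty)$. The latent variables $\theta_1,\dots,\theta_n$ are the first terms of an infinite exchangeable sequence. By de Finetti's theorem they are IID from a random distribution $F$, whose law $\Pi$ we call the prior. Write $F(g)=\int g\,dF$ and

$$L(F)=\prod_{i=1}^nF(\ell_i),\qquad \hat L=\sup_F L(F),\qquad Z=\int L(F)\,\Pi(dF).$$

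The supremum is over all distributions on $\Theta$. We assume $Z>0$. The *target distribution* is the posterior

$$G(d\theta)=\frac1Z\int\Pi(dF)\prod_{i=1}^n\ell_i(\theta_i)F(d\theta_i).$$

A *stream* is an independent realisation of the exchangeable sequence, revealed one term at a time. Each revealed term is a *draw*. Our only access to $\Pi$ is to open streams and make draws from them. The $F$ underlying a stream is never seen, so the simulator may, for example, be an urn scheme.

### 2.1 Envelope and tempering sequence

We need weights $w_1,\dots,w_n>0$ satisfying the following condition.

> **(C1)** $\sum_{i}\ell_i(\theta)/w_i\le n$ for all $\theta\in\Theta$.

Put $x_i=x_i(F)=F(\ell_i)/w_i$. Under (C1) we have $\sum_i x_i\le n$. The inequality of arithmetic and geometric means then gives $\prod_ix_i\le1$, so $\hat L\le\prod_iw_i$. The next property says that this bound can be made tight. It is a quantitative form of the duality in Lindsay (1983).

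> **(P1)** For each $\varepsilon\in(0,1]$ there is a finitely supported $\tilde F$ such that $w_i=(1+\varepsilon/n)\tilde F(\ell_i)$ satisfy (C1). Consequently
> $$\hat L\le\prod_iw_i\le e^{\varepsilon}L(\tilde F)\le e^\varepsilon\hat L .$$

To prove (P1) we use the vertex direction method. Start with $F$ uniform on $n$ points, the $i$th of which has $\ell_i\ge\ell_i^*/2$. Then $L(F)\ge(2n)^{-n}\hat L$. Let $\Phi(\theta)=\sum_i\ell_i(\theta)/F(\ell_i)$, and stop if $\sup\Phi\le n+\varepsilon$. Otherwise choose $\theta$ with $\Phi=\Phi(\theta)\ge n+\varepsilon/2$, and replace $F$ by $(1-t)F+t\delta_\theta$, where $t=(\Phi-n)/(2\Phi^2)$.

We have $\sum_i\{\ell_i(\theta)/F(\ell_i)-1\}^2\le\Phi^2$, and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. So $\log L$ increases by at least

$$t(\Phi-n)-t^2\Phi^2=\frac{(\Phi-n)^2}{4\Phi^2}\ge\frac{\varepsilon^2}{36n^2}.$$

The method therefore stops within $36n^3\log(2n)/\varepsilon^2$ steps, which proves (P1).

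Each step is a maximisation over a single copy of $\Theta$. If $\Theta$ is a cube of fixed dimension and the $\log\ell_i$ have Lipschitz constants polynomial in $n$, a grid of size polynomial in $n/\varepsilon$ suffices. The weights are computed once and serve for every prior.

Now let $\psi(x)=xe^{1-x}$, which maps $[0,\infty)$ into $[0,1]$. Our sampler rests on the factorisation

$$\frac{L(F)}{\prod_iw_i}=\prod_{i=1}^n\psi(x_i)\times\exp\Big(\sum_{i=1}^nx_i-n\Big).\tag{1}$$

Under (C1), all $n+1$ factors lie in $[0,1]$. Multiplying $\Pi$ by them in turn gives a tempering sequence which adds one datum at each level, as in Møller and Nicholls (1999, Section 3.3). The overall envelope is now $\prod_i w_i$ in place of $\prod_i\ell_i^*$.

### 2.2 A coin for one level

Thinning the draws of a stream will give us a Poisson process of rate $x_i$. From it we need a coin with probability proportional to $\psi(x_i)$. The constant of proportionality must be $1-O(1/n)$, since it is raised to the power $n$.

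Let $(S_t)_{t\ge0}$ be a Poisson process of unknown rate $x\ge0$.

> **(P2)** For each $\eta\in(0,1/2]$ there are a constant $c\in[e^{-3\eta},1]$ and a randomised sequential rule which, for every $x$, accepts with probability exactly $c\psi(x)$. The rule never accepts before the first point of the process. The expected time for which it watches the process is $O(\log^2(1/\eta))$, uniformly in $x$.

We now construct the rule. For integers $t\ge2$ let

$$U_t(s)=\Pr\{S_1=1\mid S_t=s\}=\frac st\Big(1-\frac1t\Big)^{s-1}.$$

Then $\mathsf EU_t(S_t)=xe^{-x}$ and $\mathsf E\{U_t(S_t)\mid S_{2t}\}=U_{2t}(S_{2t})$. The maximum of $U_t$ over the nonnegative integers is $u_t=(1-1/t)^{t-1}$. It decreases in $t$ and satisfies $e^{-1}\le u_t\le e^{-1+1/t}$.

Let $J=\lceil\log_2(1/\eta)\rceil$ and $\lambda=\lceil C\log(1/\eta)\rceil$, where $C$ is a sufficiently large absolute constant. For $0\le j\le J$ set

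$$t_j=2^{j+1}\lambda,\qquad b_j=\frac{\lambda}{t_j},\qquad D_j=1-\frac{U_{t_j}(S_{t_j})}{u_{t_J}}.$$

Thus $-2/t_j\le D_j\le1$ and $D_J\ge0$. A prime on a quantity with index $j$ will denote its conditional expectation given $S_{t_{j+1}}$. This is a finite binomial sum which does not involve $x$. In particular $D_j'=D_{j+1}$.

The key estimate is

$$\{(D_j-b_j)_+\}'\le(D_{j+1}-b_{j+1})_++\eta/J,\qquad 0\le j<J.\tag{2}$$

To prove it, write $t=t_j$ and $b=b_j\le1/2$, and condition on $S_{2t}=s$. Then $S_t$ is binomial$(s,1/2)$. We claim that, with conditional probability at least $1-\eta/J$,

$$D_j\le b\ \text{ if }D_{j+1}\le 3b/4,\qquad D_j\ge b/2\ \text{ if }D_{j+1}>3b/4.\tag{3}$$

In the first case Eq. (2) follows because $D_j\le1$. In the second case its left side equals $D_{j+1}-b+\{(b-D_j)_+\}'$. Since $b-D_j\le1$, this is at most $D_{j+1}-b/2+\eta/J$, as required.

To check the claim, suppose first that $s>16t$. By Hoeffding's inequality, $S_t\ge4t$ with probability at least $1-e^{-2t}$. On that event $D_j\ge1-4e^{-3+1/t}\ge3/4$. Hence $D_{j+1}>3/8\ge3b/4$, and Eq. (3) holds with the stated probability.

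Suppose next that $s\le16t$. With $\beta=-\log(1-1/t)$ we have $U_t(z)/u_{t_J}=\gamma\psi(\beta z)$ for real $z\ge0$, where

$$\gamma=\frac1{e\,u_{t_J}\,\beta\,(t-1)}\le1+\frac2t .$$

The function $\sqrt{1-\psi}$ is Lipschitz on $[0,\infty)$. Therefore

$$V(z)=\{(1+2/t-\gamma)+\gamma(1-\psi(\beta z))\}^{1/2}$$

has Lipschitz constant $O(1/t)$. Also $V(S_t)^2=D_j+2/t$, which has conditional mean $D_{j+1}+2/t$.

The conditional mean square of $V(S_t)-V(s/2)$ is $O(1/t)=O(b/\lambda)$. By the triangle inequality in $L^2$, it follows that $(D_{j+1}+2/t)^{1/2}$ is within $O(\sqrt{b/\lambda})$ of $V(s/2)$. By Hoeffding's inequality, $|V(S_t)-V(s/2)|\le\sqrt b/40$ except with probability $2e^{-c_0\lambda}$, for an absolute constant $c_0>0$. So, for large $C$,

$$\big|(D_j+2/t)^{1/2}-(D_{j+1}+2/t)^{1/2}\big|\le\sqrt b/20$$

with probability at least $1-\eta/J$. As $2/t\le b/100$, this implies Eq. (3), and Eq. (2) is proved.

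Next define

$$A_j=(1-\eta)\frac{U_{t_j}(S_{t_j})}{u_{t_j}}\quad(j\le J),\qquad R_j=(1-\eta)(D_j-b_j)_++\frac{j\eta}J\quad(j<J),$$

together with $R_J=1-A_J=(1-\eta)D_J+\eta$ and $W_j=1-A_j-R_j$. Monotonicity of $u_t$ gives $A_j'\le A_{j+1}$, and Eq. (2) gives $R_j'\le R_{j+1}$. Since $u_{t_j}\ge u_{t_J}$, we also have

$$0\le W_j\le\eta+(u_{t_j}/u_{t_J}-1)+b_j\le\eta+2b_j .$$

The rule is as follows. At time $t_0$ it accepts, rejects or continues with probabilities $A_0$, $R_0$ and $W_0$. If it reaches time $t_{j+1}$, it does so with probabilities

$$\frac{A_{j+1}-A_j'}{W_j'},\qquad\frac{R_{j+1}-R_j'}{W_j'},\qquad\frac{W_{j+1}}{W_j'} .$$

These are nonnegative and sum to one.

By induction and the Markov property, given $S_{t_j}$ the rule has accepted by time $t_j$ with probability $A_j$, has rejected with probability $R_j$, and is undecided with probability $W_j$. Since $W_J=0$, it always terminates. It accepts with probability $\mathsf EA_J=c\psi(x)$, where $c=(1-\eta)/(eu_{t_J})\in[e^{-3\eta},1]$. It cannot accept while $S_t=0$, because $U_t(0)=0$. Its expected duration is at most

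$$t_0+\sum_{j<J}t_j(\eta+2b_j)=O(\lambda J).$$

This proves (P2).

### 2.3 Perfect sampling

The sampler $\mathsf{EXperfect}$ is given in Figure 1. There $\kappa_i=\ell_i^*/w_i$, which is at most $n$ by (C1).

```
θ = EXperfect(w, ε)

repeat
    open a new stream
    for i = 1, ..., n, in uniformly random order
        at each event of a Poisson clock of rate κ_i, make a draw θ'
            and keep it with probability ℓ_i(θ')/ℓ_i*
        apply the rule of (P2), with η = ε/n, to the times of the kept draws
        if the rule rejects, abandon the stream
        θ_i ← the first kept draw
    make a Poisson(n) number of further draws θ', and at each of them
        abandon the stream with probability 1 − (1/n) Σ_i ℓ_i(θ')/w_i
until a stream is not abandoned
return (θ_1, ..., θ_n)
```

Figure 1: The perfect sampler. When a stream is abandoned, the next one is opened at once.

Let $\bar\kappa=n^{-1}\sum_i\kappa_i$, and measure the misfit of $F$ by

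$$\Delta(F)=\sum_{i=1}^n\{1-\psi(x_i)\}.$$

> **(P3)** For any weights satisfying (C1) and any $\varepsilon\in(0,1]$, $\mathsf{EXperfect}$ terminates with probability one and returns $\theta\sim G$. With the weights of (P1), the expected number of streams is at most $e^{4\varepsilon}\hat L/Z$, and the expected number of draws is at most an absolute constant times
> $$\bar\kappa\,\log^2(n/\varepsilon)\;\frac{\hat L}{Z}\int\frac{n}{1+\Delta(F)}\,\Pi(dF).\tag{4}$$

To prove (P3), condition on the $F$ of the current stream, so that the draws are IID. The kept draws for datum $i$ form a Poisson process of rate $x_i$. Their values are independent of their times and have law $\ell_i(\theta)F(d\theta)/F(\ell_i)$. The final stage is passed with probability $\exp(\sum_ix_i-n)$. By Eq. (1), the probability that the stream succeeds with output in $d\theta$ is

$$e^{\sum_i x_i-n}\prod_ic\,\psi(x_i)\frac{\ell_i(\theta_i)F(d\theta_i)}{F(\ell_i)}=\frac{c^n}{\prod_iw_i}\prod_i\ell_i(\theta_i)F(d\theta_i).$$

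Both sides are read as zero if some $x_i=0$. Averaging over $F$ gives $c^nZ\,G(d\theta)/\prod_iw_i$. This proves exactness. Since $c^n\ge e^{-3\varepsilon}$, it also proves the bound on streams.

For the draws, generate the order from IID $U(0,1)$ labels. If datum $i$ has label $u$, each other datum $j$ precedes it and rejects with probability at least $u\{1-\psi(x_j)\}$, independently. So datum $i$ is reached with probability at most

$$\int_0^1e^{-u(\Delta-1)}du\le\frac{2e}{1+\Delta}.$$

Once reached, it uses $O(\kappa_i\log^2(n/\varepsilon))$ draws on average, by (P2) and optional stopping. The final stage is reached with probability at most $e^{-\Delta}$ and uses at most $n$ draws on average. This term is absorbed because $\bar\kappa\ge(\hat L/\prod_iw_i)^{1/n}\ge e^{-1}$. Wald's identity now gives Eq. (4).

**Remarks:**

1. Exactness depends only on (C1). A poor solution of the convex problem costs time but causes no bias.

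2. Each draw needs one likelihood evaluation, except in the final stage, where it needs $n$. The binomial sums of Section 2.2 have at most one term more than the number of kept draws. So the expected work per stream is always polynomial in $n$.

### 2.4 Optimality

Fix the likelihoods. Call a sampler *prior-blind* if it is a randomised algorithm which learns about $\Pi$ only through streams. It may depend on the likelihoods in any way, revisit old streams, and compute without limit. Importance sampling from the prior, independence samplers with prior proposals and rejection-based approximate Bayesian computation are all prior-blind. Let $T$ be the number of streams used.

> **(P4)** Let $\Pi$ be a prior under which the marginal law of $\theta_1$ has no atoms. A prior-blind sampler which is exact for every prior has $\mathsf E_\Pi T\ge\hat L/Z$. One whose total variation error is at most $1/8$ for every prior has $\mathsf E_\Pi T\ge\hat L/(4Z)$.

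We use a contamination argument, related to the lower bounds for rejection samplers of Block and Polyanskiy (2023) and Goc and Flamich (2024). Let $F$ have finite support and $L=L(F)>0$. Put $\Pi_t=(1-t)\Pi+t\delta_F$, and let $G_t$ be its posterior. Under $G$, the variable $\theta_1$ almost surely avoids the support of $F$. Hence

$$\|G_t-G\|_{TV}=\frac{tL}{(1-t)Z+tL}.$$

Run the sampler on $\Pi$ and on $\Pi_t$ with the same random numbers. The second run uses the same streams as the first, except that each is independently replaced, with probability $t$, by a stream from $F$. The outputs differ with probability at most $t\,\mathsf E_\Pi T$.

For an exact sampler, divide by $t$ and let $t\to0$. This gives $\mathsf E_\Pi T\ge L/Z$. For an approximate sampler take $t=Z/(Z+L)$, so that $\|G_t-G\|_{TV}=1/2$. Then $t\,\mathsf E_\Pi T\ge1/4$. By (P1), $L$ may be taken arbitrarily close to $\hat L$, and (P4) follows.

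Together, (P3) and (P4) show that for such $\Pi$ the infimum of $\mathsf E_\Pi T$ over exact prior-blind samplers is exactly $\hat L/Z$.

## 3 Examples

### 3.1 Introduction to the examples

From now on we use the weights of (P1) with $\varepsilon=1$. The data $y=(y_1,\dots,y_n)$ are conditionally independent, $y_i$ has density $p_i(\cdot\mid\theta_i)$, and $\ell_i=p_i(y_i\mid\cdot)$. The $p_i$ may differ, so covariates are allowed.

#### 3.1.1 Cost averaged over the data

If the data are drawn from the model, their density is $Z=Z(y)$. For any measurable set $\mathcal Y$ of data sets, therefore,

$$\mathsf E\big\{\mathbb I_{y\in\mathcal Y}\,\hat L/Z\big\}\le\int_{\mathcal Y}\hat L(y)\,dy,\tag{5}$$

with equality if $Z>0$ on $\mathcal Y$. The prior has cancelled. The right side is the integral of Shtarkov (1987), whose logarithm is the minimax regret in universal coding. We bound it under the following condition.

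> **(C2)** There are $\delta\ge0$, bounded functions $g_1,\dots,g_k$ on $\Theta$ and measurable coefficients $a_{ij}(y)$ such that $\bar\ell_i=\sum_ja_{ij}(y)g_j$ satisfies $\ell_i\le\bar\ell_i\le e^\delta\ell_i$ for all $i$ and all $y\in\mathcal Y$.

> **(P5)** Under (C2),
> $$\int_{\mathcal Y}\hat L(y)\,dy\le e^{n\delta}N_k,\qquad N_k=\binom{n+k-1}{k-1}\le(n+1)^{k-1}.$$

For the proof, consider the nonnegative functions $\bar L_F(y)=\prod_iF(\bar\ell_i)$ on $\mathcal Y$. They are given by one homogeneous polynomial of degree $n$ in $F(g_1),\dots,F(g_k)$, with coefficients depending on $y$. So they form a bounded subset of a linear space of dimension at most $N_k$.

As in the proof of Auerbach's lemma, choose from them a basis $\bar L_{F_1},\dots,\bar L_{F_N}$ of their span whose determinant is, in modulus, within a factor $1+\gamma$ of the supremum. By Cramer's rule, every $\bar L_F$ has coefficients of modulus at most $1+\gamma$ in this basis. Hence

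$$\hat L\le(1+\gamma)\sum_{a=1}^N\bar L_{F_a}\quad\text{on }\mathcal Y.$$

Each $\bar L_{F_a}$ has integral at most $e^{n\delta}$. Letting $\gamma\to0$ proves (P5).

#### 3.1.2 Smooth likelihoods

Let $\Theta$ be a cube in $\mathbb R^d$, with $d$ fixed. The following bounds on Eq. (5) hold for every prior, provided the stated condition holds uniformly in $i$ and $y\in\mathcal Y$.

1. Suppose the $\log\ell_i$ have a fixed Lipschitz constant. Indicators of $k=O(\delta^{-d})$ small cubes give (C2). With $\delta=n^{-1/(d+1)}$ the bound is $\exp\{O(n^{d/(d+1)}\log n)\}$.

2. Suppose each $\ell_i$ extends holomorphically to a fixed complex neighbourhood of $\Theta$, on which $|\ell_i|\le n^{O(1)}\min_\Theta\ell_i$. Chebyshev coefficients then decay geometrically. Truncating at degree $O(\log n)$ in each variable leaves an error of at most $\min_\Theta\ell_i/(2n)$. Adding this constant gives (C2) with $\delta=1/n$ and $k=O(\log^dn)$. The bound is
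$$\exp\{O(\log^{d+1}n)\}.\tag{6}$$

Case 2 includes logistic regression with random coefficients and bounded covariates. It also includes normal observations with latent mean and variance, the variance being bounded away from zero. In the latter case we take $\mathcal Y=\{\max_i|y_i|\le C\sqrt{\log n}\}$, which has probability tending to one for large $C$.

### 3.2 A bounded signal with normal errors

#### 3.2.1 Definitions

Let $y_i\sim N(\mu(\theta_i),\sigma_i^2)$. Here $\mu$ is any measurable map of $\Theta$ onto $[-M,M]$, with $M>0$, so the likelihoods may be multimodal. The $\sigma_i$ are known and lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Suppose that the true latent variables are IID from $F_0$. Define

$$m_j(F)=F(\mu^j),\qquad\|F-F_0\|^2=\sum_{j\ge1}\frac{\{m_j(F)-m_j(F_0)\}^2}{j!},$$

and let $\mathcal B(r)=\{F:\|F-F_0\|\le r\}$. Moment expansions and covering arguments of the kind used below are familiar in the estimation of normal mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020).

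#### 3.2.2 Tightness of the envelope

Maximising over all distributions inflates the likelihood of $F_0$ by less than any power of $n$.

> **(P6)** There is a sequence $\rho_n=n^{o(1)}$, with $\rho_n\ge\log^3n$ and depending only on $M$ and $\sigma_\pm$, such that the following hold together with probability tending to one, uniformly in $F_0$:
>
> (a) $\hat L\le\rho_nL(F_0)$ and $\bar\kappa\le\rho_n$;
>
> (b) $L(F)\ge L(F_0)/2$ whenever $\|F-F_0\|\le1/(\rho_n\sqrt n)$;
>
> (c) $\Delta(F)\ge n\|F-F_0\|^2/\rho_n$ whenever $\|F-F_0\|\ge\rho_n/\sqrt n$.

In the proof, constants and $o(1)$ terms depend only on $M$ and $\sigma_\pm$. Let $\varphi_i$ be the $N(0,\sigma_i^2)$ density and let $\omega_i=\varphi_i(y_i)/F_0(\ell_i)$. For every $F$,

$$\big|\log\{F(\ell_i)/\varphi_i(y_i)\}\big|=O(1+|y_i|).\tag{7}$$

With probability tending to one, $\max_i|y_i|=O(\sqrt{\log n})$. On this event every ratio $F(\ell_i)/F'(\ell_i)$ is $n^{o(1)}$. In particular $\kappa_i\le n^{o(1)}$ and $x_i\le n^{o(1)}$.

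We first reduce to a linear model of small dimension. Let $k=\lceil C\log n/\log\log n\rceil$, so that $e^{O(k)}=n^{o(1)}$. Let $v=v(F)\in\mathbb R^k$ have entries $\{m_j(F)-m_j(F_0)\}/\sqrt{j!}$. In terms of the Hermite polynomials $\mathrm{He}_j$,

$$\frac{\varphi_i(y-\mu)}{\varphi_i(y)}=\sum_{j\ge0}\frac{\mathrm{He}_j(y/\sigma_i)}{\sigma_i^j\,j!}\,\mu^j .$$

For $|y|=O(\sqrt{\log n})$, Cauchy's estimate on the circle $|\mu|=\sqrt{\log n}$ bounds the $j$th coefficient by $n^{O(1)}(\log n)^{-j/2}$. So for large $C$, on the event above,

$$\frac{F(\ell_i)}{F_0(\ell_i)}=1+X_i(v)+O(n^{-2}),\qquad\|F-F_0\|=|v|+O(n^{-2}),\tag{8}$$

where

$$X_i(v)=\omega_iP_i(y_i),\qquad P_i(y)=\sum_{j=1}^k\frac{v_j\,\mathrm{He}_j(y/\sigma_i)}{\sigma_i^j\sqrt{j!}} .$$

We next bound the moments of $X_i(v)$, for any fixed $v\in\mathbb R^k$. Norms of functions are taken under $\varphi_i$. We have $\mathsf EX_i^q=\int\omega_i^{q-1}P_i^q\varphi_i$. Orthogonality gives $\mathsf EX_i=0$ and $\|P_i\|_2=e^{O(k)}|v|$. Gaussian hypercontractivity states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$ and polynomials $P$ of degree at most $k$ (Janson, 1997, Chapter 5). By Eq. (7), $\omega_i$ and $1/\omega_i$ have bounded norms of each fixed order. The Cauchy–Schwarz inequality now gives

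$$\mathsf EX_i^2=n^{o(1)}|v|^2,\qquad\mathsf EX_i^4\le n^{o(1)}|v|^4 .$$

For the lower bound on $\mathsf EX_i^2$ we have used $\|P_i\|_2^4\le\int\omega_iP_i^2\varphi_i\int\omega_i^{-1}P_i^2\varphi_i$.

Change linearly from $v$ to coordinates $z\in\mathbb R^k$ in which

$$|z|^2=\sum_i\mathsf EX_i^2=n^{1+o(1)}|v|^2.$$

Then $X_i=e_i\cdot z$, where the $e_i$ are independent centred random vectors with $\sum_i\mathsf Ee_ie_i^\top=I$ and $\mathsf E|e_i|^4\le n^{-2+o(1)}$. The mean square of the Frobenius norm of $\sum_ie_ie_i^\top-I$ is at most $\sum_i\mathsf E|e_i|^4$, and $\mathsf E|\sum_ie_i|^2=k$. By Markov's inequality, with probability tending to one,

$$\max_i|e_i|\le n^{-1/5},\qquad\Big\|\sum_ie_ie_i^\top-I\Big\|\le\frac12,\qquad s^2:=\Big|\sum_ie_i\Big|^2\le k\sqrt{\log\log n}.$$

Note that $s^2=o(\log n)$.

If $|z|\le n^{1/6}$, all the $X_i$ are $o(1)$. Using $u-u^2\le\log(1+u)\le u-u^2/4$ for small $u$, we obtain

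$$-s|z|-\tfrac32|z|^2-o(1)\le\log\frac{L(F)}{L(F_0)}\le s|z|-\tfrac18|z|^2+o(1).\tag{9}$$

Now $\log L$ is concave in $F$ and $z$ is affine in $F$. The upper bound in Eq. (9), applied at $|z|=n^{1/6}$, therefore shows that $L(F)<L(F_0)/e$ whenever $|z|>n^{1/6}$. Hence $\hat L\le e^{2s^2+o(1)}L(F_0)$, which gives (a). The lower bound, applied for $|z|\le1/\log n$, gives (b).

Finally, $L(\tilde F)\ge L(F_0)/e$ by (P1). By the last paragraph, the coordinates $\tilde z$ of $\tilde F$ satisfy $|\tilde z|\le\log n$. By Eq. (8),

$$x_i-1=\frac{F_0(\ell_i)}{w_i}\big\{e_i\cdot(z-\tilde z)+O(n^{-1+o(1)})\big\}.$$

The function $1-\psi(x)$ is at least a constant times $\min\{1,(x-1)^2\}$, and $x_i\le n^{o(1)}$. Thus

$$\Delta(F)\ge n^{-o(1)}\sum_i(x_i-1)^2\ge n^{-o(1)}\big(\tfrac14|z-\tilde z|^2-1\big).$$

For $|z|\ge2\log n$ this is at least $n^{1-o(1)}\|F-F_0\|^2$. Taking $\rho_n=n^{o(1)}$ large enough gives (c), and (P6) is proved.

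By Eq. (1), $L(F)\le e^{1-\Delta(F)}\hat L$. So on the event of (P6) we have, for every prior at once,

$$\frac{1}{2\rho_n}\,\Pi\Big\{\mathcal B\Big(\frac1{\rho_n\sqrt n}\Big)\Big\}\le\frac Z{\hat L}\le\Pi\Big\{\mathcal B\Big(\frac{\rho_n}{\sqrt n}\Big)\Big\}+e^{1-\rho_n}.\tag{10}$$

Perfect simulation thus costs about as many streams as it takes for the prior to come within sampling error of the truth.

#### 3.2.3 Arbitrary priors

> **(P7)** In the setting of Section 3.2.1, let the prior be arbitrary, possibly depending on $n$, and let the data be drawn from the model. With probability tending to one, the expected numbers of streams and draws used by $\mathsf{EXperfect}$ are at most
> $$\exp\Big\{\Big(\frac14+o(1)\Big)\frac{\log^2n}{\log\log n}\Big\}.$$
> The constant $1/4$ is sharp. For $\Theta=[-M,M]$ and $\mu(\theta)=\theta$ there are priors, depending on $n$, for which with probability tending to one every sampler covered by (P4) has an expected number of streams at least of this form.

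For the upper bound, let $r=1/(\rho_n\sqrt n)$. Cut the range $[-M^j,M^j]$ of each $m_j$ into intervals of length at most $r2^{-j}\sqrt{j!}$. This partitions the distributions into $N$ cells of diameter at most $r$, where

$$\log N=\sum_{j\ge1}\log\Big\lceil\frac{2(2M)^j}{r\sqrt{j!}}\Big\rceil=\Big(\frac14+o(1)\Big)\frac{\log^2n}{\log\log n}.$$

Indeed, the nonzero terms are $\log(1/r)-\frac12j\log j+O(j)$, and they end at $j=(1+o(1))\log n/\log\log n$.

Since $F_0\sim\Pi$, the cell containing $F_0$ has prior mass at least $1/(nN)$ with probability at least $1-1/n$. Now apply Eq. (10) and (P3). By Eq. (4), the bound on draws exceeds the bound on streams by a factor of at most $n^{1+o(1)}$.

For the lower bound, let $k=\lfloor\log n/\log\log n\rfloor$. Consider the densities $(1+g)/(2M)$, where $g$ is a polynomial of degree at most $k$ with $\int g=0$ and $|g|\le1$. The orthonormal Legendre polynomial of degree $j$ has coefficients and supremum at most $e^{O(j)}$. Expanding $g$ in these polynomials shows that the vectors $(m_1,\dots,m_k)$ of such densities fill a cube of side $e^{-O(k)}$.

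Let $\Pi$ correspond to the uniform law on this cube. Its marginal has no atoms. With $r=\rho_n/\sqrt n$, and for every $F_0$,

$$\Pi\{\mathcal B(r)\}\le\prod_{j=1}^k\big(2r\sqrt{j!}\,e^{O(k)}\big)=\exp\Big\{-\Big(\frac14+o(1)\Big)\frac{\log^2n}{\log\log n}\Big\}.$$

Eq. (10) and (P4) complete the proof.

#### 3.2.4 Finite-dimensional priors

> **(P8)** In the setting of Section 3.2.1, fix $\Pi$ and $F_0$. Suppose that $\Pi$ has local dimension $p$ at $F_0$, meaning that $\Pi\{\mathcal B(r)\}=r^{p+o(1)}$ as $r\to0$. Then, with probability tending to one, $\hat L/Z=n^{p/2+o(1)}$, and the expected number of draws used by $\mathsf{EXperfect}$ is at most $n^{\max(1,p/2)+o(1)}$.

The first assertion follows from Eq. (10). For the second, part (c) of (P6) gives

$$\frac n{1+\Delta(F)}\le\frac{\rho_n^2}{\max(\|F-F_0\|,n^{-1/2})^2}\qquad\text{for all }F.$$

Summing over dyadic values of $\|F-F_0\|$ bounds the integral in Eq. (4) by $n^{\max(0,1-p/2)+o(1)}$. Multiplying by $\hat L/Z$ proves (P8).

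The sampler is not told $p$. If the prior marginal has no atoms, the exponent in (P8) is also a lower bound on the work of any sampler covered by (P4). Such a sampler must use $n^{p/2-o(1)}$ streams on average, and it must write down $n$ values.

### 3.3 Radiocarbon age calibration

In the model of Møller and Nicholls (1999), the $\theta_i$ are calendar dates in $\Theta=[A,B]$ and $\mu$ is the calibration curve. The distribution $F$ is uniform on $[\chi_1,\chi_2]$, and $\chi$ has prior density proportional to $1/\{B-A-(\chi_2-\chi_1)\}$.

Their calibration functions are constant within each year. So (C2) holds with $\delta=0$ and $k$ equal to the number of years in $[A,B]$. By (P5), the average cost is polynomial in $n$ for any exchangeable prior on the dates, although the degree is large.

A much better bound holds in a continuous version of their model. Let $\mu$ be continuous and centred, and let the calibration error be constant, so that it can be included in $\sigma_i$. Suppose the true pair satisfies $A<\chi_1<\chi_2<B$ and $\mu(\chi_1)\ne\mu(\chi_2)$. Suppose also that no other pair gives the same law $\nu$ for $\mu(\theta)$. We check that $p=2$.

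The derivatives of the moments are

$$\frac{\partial m_j}{\partial\chi_1}=-\frac{\mu(\chi_1)^j-m_j}{\chi_2-\chi_1},\qquad\frac{\partial m_j}{\partial\chi_2}=\frac{\mu(\chi_2)^j-m_j}{\chi_2-\chi_1}.$$

A linear relation between these two sequences would give one between the measures $\delta_{\mu(\chi_1)}-\nu$ and $\delta_{\mu(\chi_2)}-\nu$. There is none, because $\mu(\chi_1)\ne\mu(\chi_2)$ and the support of $\nu$ is a nondegenerate interval. So some two moments have a nonsingular Jacobian.

Near the true pair, $\|F-F_0\|$ is therefore at least a constant times the distance between the pairs. The reverse inequality holds because $\|F-F_0\|$ is at most a constant times the total variation distance. Away from the true pair, $\|F-F_0\|$ is bounded below, by compactness and identifiability. The prior density is positive and continuous at the true pair. Hence $\Pi\{\mathcal B(r)\}$ is of order $r^2$.

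By (P8), with probability tending to one, a perfect sample of all $n$ dates needs $n^{1+o(1)}$ simulated dates on average. This is within a factor $n^{o(1)}$ of the number simulated in one sweep of a Gibbs sampler.

We compare this with perfect tempering under the envelope $\prod_i\ell_i^*$, using the notation of Møller and Nicholls (1999). Let $Q_0^D$ be the equilibrium probability that their dominating walk is at the atom. Let $Q^N_{N^\star}$ be the equilibrium probability that their tempering process is at the target level. Their Eqs. (7) and (8) give

$$Q_0^D\le\frac{\pi_0}{\pi_{N^\star}\prod_jK_j},\qquad Q^N_{N^\star}\le\frac{\pi_{N^\star}c_{N^\star}}{\pi_0}.$$

For every pseudo-prior, therefore,

$$Q_0^D\,Q^N_{N^\star}\le\frac Z{\prod_i\ell_i^*}\le\rho_n\prod_i\frac{F_0(\ell_i)}{\ell_i^*}.$$

The variables $\log\{\ell_i^*/F_0(\ell_i)\}$ are independent and nonnegative. Their variances are bounded, by Eq. (7). Their means are positive and continuous in $\sigma_i$, and so are bounded away from zero. With probability tending to one, at least one of the two equilibrium probabilities is thus exponentially small in $n$.

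## 4 Discussion

### 4.1 Another perfect simulation algorithm

Some priors on $\Theta^n$ are exchangeable but do not extend to an infinite sequence. Repulsive point processes with a fixed number of points provide examples. Streams are then unavailable. We suppose instead that we can simulate the vector $(\theta_1,\dots,\theta_n)$, and we write $Z$ for the prior mean of $\prod_i\ell_i(\theta_i)$.

> **(P9)** Assume (C2), with the $g_j$ and $a_{ij}$ known, and let the weights of (P1) be given, with $\varepsilon=1$. There is a sampler which, for each $y\in\mathcal Y$, is exact for every exchangeable prior on $\Theta^n$ with $Z>0$. For data drawn from the model, its number $T$ of prior simulations satisfies
> $$\mathsf E\{T\,\mathbb I_{y\in\mathcal Y}\}\le e^{2n\delta+1}N_k^2 .$$
> Each simulation is processed in $N_k(nk)^{O(1)}$ operations.

In particular, the bound in Eq. (6) extends to these priors.

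Given a simulated vector, form the matrix with entries $A_{ij}=\bar\ell_i(\theta_j)/(ne^\delta w_i)$. It is nonnegative, its rank is at most $k$, and its column sums are at most one. We claim that its permanent satisfies

$$\operatorname{per}A\le N_k\,n!/n^n.\tag{11}$$

Bounds of this type appear in Anari et al. (2021), and the Gaussian argument below follows Han and Niles-Weed (2024).

Let $r_i$ be the row sums, which we may assume positive, and put $\tilde A_{ij}=A_{ij}/\sqrt{r_i}$. Since $\sum_ir_i\le n$, we have $\prod_ir_i\le1$, and so $\operatorname{per}A\le\operatorname{per}\tilde A$. For any vectors $a$ and $b$,

$$\Big|\sum_{i,j}a_i\tilde A_{ij}b_j\Big|^2\le\sum_{i,j}\frac{A_{ij}a_i^2}{r_i}\sum_{i,j}A_{ij}b_j^2\le|a|^2|b|^2 .$$

Hence $\tilde A=UV^\top$ for real $n\times k$ matrices $U$ and $V$ of operator norm at most one. Let $\zeta$ be a standard complex normal vector in $\mathbb C^k$. Wick's formula and the inequality of arithmetic and geometric means give

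$$\operatorname{per}\tilde A=\mathsf E\prod_i(U\zeta)_i\prod_j\overline{(V\zeta)_j}\le\mathsf E\big(|\zeta|^2/n\big)^n=N_k\,n!/n^n .$$

This proves Eq. (11).

The sampler repeats the following steps until it returns.

1. Simulate $\theta$ from the prior, and proceed with probability $n^n\operatorname{per}A/(N_k\,n!)$.
2. Choose a permutation $\tau$ with probability proportional to $\prod_iA_{i\tau(i)}$.
3. Return $(\theta_{\tau(1)},\dots,\theta_{\tau(n)})$ with probability $\prod_i\ell_i(\theta_{\tau(i)})/\bar\ell_i(\theta_{\tau(i)})$.

Given $\theta$, a particular $\tau$ is returned with probability

$$\frac{\prod_i\ell_i(\theta_{\tau(i)})}{n!\,N_k\,e^{n\delta}\prod_iw_i}.$$

By exchangeability, the output has the posterior law and the expected number of rounds is $N_ke^{n\delta}\prod_iw_i/Z$. Eq. (5) holds for any prior on $\Theta^n$, so (P1) and (P5) give the bound on $T$.

The permanent is computed as in Barvinok (1996). Apply Wick's formula to the factorisation of $A$ supplied by (C2), and expand each of the two products into its $N_k$ monomials, which are orthogonal. The permutation is then chosen row by row, using at most $n^2$ permanents of submatrices. This proves (P9).

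### 4.2 Conclusions

For conditionally independent data and an infinitely exchangeable prior with atomless marginal, the optimal cost of prior-blind perfect simulation is the likelihood ratio $\hat L/Z$. One convex problem per data set supplies the envelope, and the prior can then be changed without changing the sampler.

The results have limits. The near-linear bound counts simulated latent values. The arithmetic of the final stage and the computation of the weights are polynomial in the radiocarbon example when the range of $\mu$ is known, but we have not shown them to be near-linear. We have not optimised constants, and we report no numerical experiments. The quasi-polynomial bound deteriorates with the latent dimension $d$. Finally, (P4) concerns samplers which know the prior only through simulation. A sampler which exploits the form of a particular prior may be faster.
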